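# Sharp regression exponents for SVMs using wide Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eberts and Steinwart conjectured that support vector machines (SVMs) learn poorly if the width of their Gaussian kernel is kept fixed. For full-dimensional data, an exponentially small regularization parameter can make up for a fixed width. We determine how far this compensation goes when the inputs lie on or near a $t$-dimensional manifold in $\mathbb R^d$. For the least squares loss, $s$-Hölder regression functions, and every width $n^{-1/(2s+t)}\le\gamma\le n$, the worst-case rate under the best regularization is

$$\min\Big\{n^{-\frac{2s}{2s+d}},\ \big(\gamma^{2(d-t)}/n\big)^{\frac{2s}{2s+2d-t}}\Big\},$$

up to an arbitrarily small power of $n$. In particular, a fixed width pays for the full ambient dimension. The lower bound is proved for Gaussian label noise and holds for all regularization parameters simultaneously. It applies to the uniform distribution on every compact smooth manifold once the inputs are perturbed by uniform noise of size $n^{-b}$, however large $b$ is. Without input noise it applies to a dense set of smooth manifolds, whereas on real-analytic manifolds a fixed width is essentially optimal. Finally, we construct a smooth curve in a Hilbert space on which shrinking widths learn a Hölder function at a polynomial rate, while every fixed width learns it only at a logarithmic rate.

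**AMS subject classifications:** Primary 62G08; secondary 41A25, 46E22, 68Q32.
**Keywords:** least squares regression, Gaussian kernels, intrinsic dimension, lower bounds.

## 1 Introduction

Let $D:=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution P on $X\times\mathbb R$, where $X$ is the closed unit ball of $\mathbb R^d$. Least squares regression asks for an estimate of $f^*(x):=\mathbb E(y|x)$. We study the SVM

$$f_{D,\lambda,\gamma}:=\arg\min_{f\in H_\gamma}\ \lambda\|f\|_{H_\gamma}^2+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2, \tag{1}$$

where $H_\gamma$ is the reproducing kernel Hilbert space (RKHS) of $k_\gamma(x,x'):=\exp(-\|x-x'\|^2/\gamma^2)$. This method has two free parameters, and our question is whether both of them need to be tuned.

Eberts and Steinwart [6] showed that (1) learns functions of smoothness $s$ at essentially the minimax rate $n^{-2s/(2s+d)}$ if $\lambda$ and $\gamma$ decrease polynomially. Hamm and Steinwart [7] showed that $d$ can be replaced by the intrinsic dimension $t$ of the inputs, using the width

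$$\gamma_n^*:=n^{-1/(2s+t)} .$$

For fixed $\gamma$, the approximation error in general decays only logarithmically as $\lambda\to0$, see [12]. At the end of [6, Section 3] it is argued that the estimation error is unlikely to balance this, and it is conjectured that fixed widths perform poorly. For full-dimensional data, however, the two errors do balance. Under a condition on the eigenfunctions of the kernel, Lin and Reimherr [9] obtain minimax rates with a fixed width and exponentially small $\lambda$. This suggests that tuning the width might be only a numerical convenience.

We show that it is a statistical necessity. For $\gamma\in[\gamma_n^*,n]$ define

$$r_n(\gamma):=\min\Big\{n^{-\frac{2s}{2s+d}},\ \big(\gamma^{2(d-t)}/n\big)^{\frac{2s}{2s+2d-t}}\Big\}. \tag{2}$$

For $s$-Hölder regression functions we prove the following. All lower bounds use Gaussian label noise and one explicit regression function.

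- With a suitable $\lambda$, the SVM attains $r_n(\gamma)$, up to logarithms, whenever the inputs have box-counting dimension $t$ in the sense of (9) below.
- On suitable smooth manifolds, and on all smooth manifolds with slightly perturbed inputs, no choice of $\lambda$ improves the exponent. This includes choices made with knowledge of the sample and of $f^*$. So for $t<d$, a width that exceeds $\gamma_n^*$ by a power of $n$ loses a power of $n$, and a fixed width gains nothing from the low intrinsic dimension.
- If the inputs lie exactly on a real-analytic manifold, a fixed width does attain $n^{-2s/(2s+t)}$, up to logarithms.
- In an infinite-dimensional input space, the logarithmic behaviour anticipated in [6] really occurs, even on a smooth curve.

We now fix our assumptions and notation. We write $C^s$ for the functions on $\mathbb R^d$ with bounded derivatives up to order $\lceil s\rceil-1$, the highest of which are Hölder continuous with exponent $s-\lceil s\rceil+1$. The upper bounds assume

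$$f^*\in C^s,\qquad |f^*|\le1,\qquad \mathbb E\exp\big((y-f^*(x))^2/4\big)\le2 . \tag{3}$$

The last condition admits standard normal noise. As in [6], $\widehat f$ denotes $f$ clipped to $[-1,1]$, and errors are measured by

$$\mathcal E(f):=\|\widehat f-f^*\|^2_{L_2(\mathrm P_X)} .$$

Clipping can only reduce the error, so our lower bounds also hold without it. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$ or $\lambda$. They depend on $\gamma$ only where $\gamma$ is said to be fixed.

Section 2 collects the approximation results. Section 3 contains the learning rates in $\mathbb R^d$ and a comparison with earlier work, and Section 4 treats inputs from a Hilbert space. All proofs are in Section 5.

## 2 Estimates on the approximation error

We regard $H_\gamma$ as a space of functions on $\mathbb R^d$ and use three standard facts, see [13, Section 4.4] and [15, Theorem 10.12]. First, the functions

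$$\big(2^{|\alpha|}\gamma^{-2|\alpha|}/\alpha!\big)^{1/2}\,x^\alpha e^{-\|x\|^2/\gamma^2},\qquad \alpha\in\mathbb N_0^d, \tag{4}$$

form an orthonormal basis. Second, every $f\in H_\gamma$ extends to an entire function with

$$|f(z)|\le\|f\|_{H_\gamma}\exp\big(2\|\operatorname{Im}z\|^2/\gamma^2\big),\qquad z\in\mathbb C^d. \tag{5}$$

Third, $\|f\|_{H_\gamma}^2=(\pi\gamma^2)^{-d/2}\int|\mathcal Ff(\omega)|^2e^{\gamma^2\|\omega\|^2/4}\,d\omega$, where $\mathcal F$ is the unitary Fourier transform.

For a resolution $0<h\le\min\{\gamma,1\}$ we put

$$\kappa:=\kappa(\gamma,h):=\min\{\gamma^2/h^2,\ 1/h\}.$$

Note that

$$\kappa\ge1,\qquad \kappa h\le1,\qquad (\kappa h)^2\le\kappa\gamma^2. \tag{6}$$

The first result shows that details of size $h$ can be resolved at a norm of roughly $e^{\kappa}$.

**Theorem 2.1.** *Let $0<h\le\min\{\gamma,1\}$ and $\Lambda:=(2+\gamma)/h$.*

*(a) If $F\in L_2(\mathbb R^d)$ is real and $\mathcal FF$ is supported in the centered ball of radius $1/h$, then there is a $g\in H_\gamma$ with*
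$$\|g\|_{H_\gamma}\le\Lambda^{C\kappa}\|F\|_{L_2}\qquad\text{and}\qquad\sup_X|g-F|\le e^{-1/h}\|F\|_{L_2}.$$

*(b) If $f\in C^s$, then there is a $g\in H_\gamma$ with $\|g\|_{H_\gamma}\le\Lambda^{C\kappa}$ and $\sup_X|g-f|\le Ch^s$.*

*In (a) the constant depends only on $d$. In (b) it also depends on $s$ and $\|f\|_{C^s}$.*

For the converse we use a Weierstrass function. Fix $B\ge160$ with $B^s\ge9$ and let

$$W(z):=\sum_{j\ge1}j^{-2}B^{-js}\cos(B^jz),\qquad z\in\mathbb R. \tag{7}$$

Then $W\in C^s$ and $|W|\le1/8$.

**Theorem 2.2.** *Let $I$ be an interval of length $\ell\le1$, and let $L\ge\ln(e/\ell)$. Let $U$ be an entire function that is real on $\mathbb R$ and satisfies $|U|\le e^L$ on the disc of radius $2\ell$ around the midpoint of $I$. Then, with $c>0$ depending only on $s$ and $B$,*
$$\frac1\ell\int_I(\widehat U-W)^2\,dz\ \ge\ c\,(\ell/L)^{2s}\,\ln^{-4}(eL/\ell).$$

We also need a capacity bound. We say that $H_\gamma$ has *$\epsilon$-dimension at most $N$ on $S$* if there is a linear space of dimension at most $N$ that approximates every element of the unit ball of $H_\gamma$ to within $\epsilon$, uniformly on $S$.

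**Lemma 2.3.** *If $S\subset\mathbb R^d$ is covered by $N_0$ balls of radius $\kappa h$, then for every $\epsilon\in(0,1)$ the $\epsilon$-dimension of $H_\gamma$ on $S$ is at most $CN_0(\kappa+\ln(1/\epsilon))^d$.*

## 3 Learning rates for data of low intrinsic dimension

Let $1\le t\le d$ be integers and let $\gamma\in[\gamma_n^*,n]$. From now on, $h$ is the solution of

$$nh^{2s}=h^{-t}\kappa(\gamma,h)^{d-t} \tag{8}$$

unless another value is specified. Solving (8) for the two terms in the definition of $\kappa$ gives $h^{2s}=r_n(\gamma)$. Moreover, $\gamma_n^*\le h\le\min\{\gamma,n^{-1/(2s+d)}\}$.

**Theorem 3.1.** *Let $n\ge2$, let P satisfy (3), and assume that*

$$\operatorname{supp}\mathrm P_X\ \text{is covered by}\ C_0\ell^{-t}\ \text{balls of radius}\ \ell,\quad\text{for every }\ell\in[\gamma_n^*,1]. \tag{9}$$

*Then there are constants $c_1,C$, depending only on $s,d,C_0$ and $\|f^*\|_{C^s}$, such that for all $\gamma\in[\gamma_n^*,n]$ and $\lambda:=n^{-c_1\kappa}$,*
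$$\mathbb E\,\mathcal E(f_{D,\lambda,\gamma})\le C\,r_n(\gamma)\,(\ln n)^{d+1}.$$

For $t=d$, condition (9) always holds. Hence a fixed width attains $n^{-2s/(2s+d)}$, up to logarithms, for every marginal distribution on $X$.

Equation (8) has a simple interpretation. An SVM that resolves details of size $h$ behaves, on each ball of radius $\kappa h$, like a fit by polynomials of degree about $\kappa$ in all $d$ variables. Stretching the normal directions of a manifold by a factor $1/\delta$ changes the logarithm of the norm of such a polynomial only by about $\kappa\ln(1/\delta)$. The SVM therefore treats even an extremely thin layer around the manifold as full-dimensional, and it fits about $(\kappa h)^{-t}\kappa^d$ parameters.

The next definition describes such layers. Let $t<d$. For $\theta>0$ and $K\ge1$ put $Q:=\lceil n^\theta\rceil$. A *chart* is a map

$$\chi(u,v):=x^0+\big(Q^{-2}u,\ \Psi(Q^{-2}u)+\delta v\big),\qquad (u,v)\in\mathbb R^t\times\mathbb R^{d-t}.$$

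Here $x^0\in X$, $0\le\delta\le\gamma_n^*$, and $\Psi$ is a polynomial map with $\Psi(0)=0$ whose degree and coefficients are bounded by $K$ in absolute value. If $\delta>0$, then $\chi$ has a polynomial inverse $x\mapsto(u(x),v(x))$. Let $\mu$ be the uniform distribution on $[-1,1]^d$.

**Definition 3.2.** *A marginal distribution $\mathrm P_X$, which may depend on $n$, is called* thick *if for every sufficiently small $\theta>0$ there is a $K$ such that the following hold for all large $n$.*

*(T1) There is a chart with $\mathrm P_X\ge Q^{-2d}\,\mu\circ\chi^{-1}$.*

*(T2) There is a chart with $\delta\ge e^{-Q}$ that has two properties. First, $\|v(x)\|_\infty\le K$ for all $x\in\operatorname{supp}\mathrm P_X$ with $\|x-x^0\|_\infty\le1/Q$. Second, $\mathrm P_X(\chi(R))\ge Q^{-2d}\mu(R)$ for every axis-parallel box $R\subset[-1,1]^d$ with all sides at least $1/n$.*

Our main result is the following lower bound.

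**Theorem 3.3.** *Let $\mathrm P_X$ be thick and let $y=W(\langle x,e_1\rangle)+\varepsilon$, where $e_1$ is the first coordinate vector and $\varepsilon$ is standard normal and independent of $x$. For every $\xi>0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and each $\gamma\in[\gamma_n^*,n]$,*
$$\inf_{\lambda>0}\mathcal E(f_{D,\lambda,\gamma})\ \ge\ n^{-\xi}\,r_n(\gamma)$$
*holds with probability at least $1-\exp(-n^{c})$.*

Thick distributions are found arbitrarily close to every manifold.

**Theorem 3.4.** *Let $M\subset\frac12X$ be a compact $C^\infty$-submanifold of dimension $1\le t<d$. After a rotation of the coordinates, the following hold.*

*(a) Let $Z$ be uniform on $M$, let $V$ be independent and uniform on the unit ball, and let $b\ge1/(2s+t)$. Then the law of $Z+n^{-b}V$ is thick and satisfies (9).*

*(b) For every $r\in\mathbb N$ and $\epsilon>0$, there is a $C^\infty$-embedding $\iota:M\to X$ with $\|\iota-\mathrm{id}\|_{C^r}<\epsilon$ such that the uniform distribution on $\iota(M)$ is thick and satisfies (9).*

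The distribution in (b) does not depend on $n$. Since $r_n$ is nondecreasing, the three theorems and a union bound give the exponent for every width in our range.

**Corollary 3.5.** *Let $\mathrm P_X$ be as in Theorem 3.4 and let $y$ be as in Theorem 3.3. For $0\le a\le1/(2s+t)$ put*
$$\beta(a):=\begin{cases}\dfrac{2s}{2s+d}&\text{if } a\le\dfrac1{2(2s+d)},\\[3mm]\dfrac{2s\,(1+2a(d-t))}{2s+2d-t}&\text{otherwise.}\end{cases}$$
*Let $\xi>0$. The SVM with width $n^{-a}$ and suitable $\lambda$ learns with rate $n^{-\beta(a)+\xi}$. Conversely, let $\Gamma_n\subset[n^{-a},n]$ be finite sets whose cardinality grows at most polynomially. Then, with probability tending to one,*
$$\min_{\gamma\in\Gamma_n}\ \inf_{\lambda>0}\ \mathcal E(f_{D,\lambda,\gamma})\ge n^{-\beta(a)-\xi}.$$
*For every fixed width, both statements hold with the exponent $2s/(2s+d)$.*

The minimax exponent in dimension $t$ is $2s/(2s+t)$, see [14] and [7, Remark 3.6]. The function $\beta$ reaches it only at $a=1/(2s+t)$. So a training/validation procedure whose candidate widths stay above $\gamma_n^*$ by a power of $n$ is polynomially suboptimal, whatever its candidates for $\lambda$ are.

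Some hypothesis such as thickness is needed in Theorem 3.3.

**Theorem 3.6.** *Let P satisfy (3), and let $\mathrm P_X$ be supported on a compact real-analytic submanifold of dimension $t$. For every fixed $\gamma>0$ there are $\lambda_n$ such that, for all large $n$,*
$$\mathbb E\,\mathcal E(f_{D,\lambda_n,\gamma})\le Cn^{-\frac{2s}{2s+t}}(\ln n)^{t+1}.$$

Thus a fixed width adapts to a circle in $\mathbb R^d$. By Theorem 3.4, the whole gain in the exponent is lost under input noise of size $n^{-100}$, and it can also be lost under an arbitrarily small smooth deformation. At the width $\gamma_n^*$, neither perturbation affects the exponent.

We close this section with a comparison to earlier work. Rates for Gaussian kernel methods on manifolds go back to [17], and to [16] in the Bayesian setting. The result closest to Theorem 3.1 is [7, Corollary 3.4], which gives its endpoint $\gamma=\gamma_n^*$ with the same power of the logarithm. Besov functions on manifolds are treated in [8]. These results are upper bounds for shrinking widths. At the other end of the range, [9] studies fixed widths on full-dimensional domains. For Hölder targets, Theorem 3.1 gives the same exponent without any condition on the marginal or the eigenfunctions. We are not aware of a published determination of (2), or of lower bounds for manifold data that cover exponentially small $\lambda$.

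Several underlying ideas are known. Very wide Gaussian kernels behave like polynomials, as studied for fixed data sets in [1, 5]. Capacity bounds that do not depend on the measure appear in [2]. The contrast between Theorems 3.4(b) and 3.6 parallels one in complex analysis: real-analytic curves in $\mathbb C^2$ are pluripolar, while smooth curves need not be [4]. We do not treat widths below $\gamma_n^*$, other loss functions, or the exact logarithmic factors.

## 4 Learning rates for inputs from a Hilbert space

The kernel $k_\gamma$ and the SVM (1) are also defined when $X$ is the unit ball of $\ell_2$, see [3]. The exponent $2s/(2s+d)$ tends to zero as $d\to\infty$, which suggests that a fixed width may then lose every polynomial rate. The next theorem confirms this.

**Theorem 4.1.** *There is a $C^\infty$-embedding $\sigma$ of $[-\frac12,\frac12]$ into the unit ball of $\ell_2$ with the following property. Let $s>0$, let $z$ be uniform on $[-\frac12,\frac12]$, and let $x=\sigma(z)$ and $y=W(z)+\varepsilon$ with independent standard normal $\varepsilon$. Then for all $\xi>0$, every fixed $\gamma>0$, and all large $n$:*

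*(a) For $\gamma_n:=n^{-1/(2s+1)}$ and $\lambda_n:=n^{-c_1}$ with a suitable constant $c_1$,*
$$\mathbb E\,\mathcal E(f_{D,\lambda_n,\gamma_n})\le Cn^{-\frac{2s}{2s+1}+\xi}.$$

*(b) With probability at least $1-n^{-2}$,*
$$\inf_{\lambda>0}\mathcal E(f_{D,\lambda,\gamma})\ge(\ln n)^{-\max\{2s,4\}-\xi}.$$

*(c) For $\lambda_n:=n^{-1/2}$, we have $\mathbb E\,\mathcal E(f_{D,\lambda_n,\gamma})\le C(\ln\ln n/\ln n)^{2s}$.*

For $s\ge2$, the best rate of a fixed width is therefore $(\ln n)^{-2s+o(1)}$. This is the behaviour anticipated in [6]: the approximation error decays logarithmically, and the estimation error does not compensate for it. By Theorem 3.1, no such example exists for Hölder functions and bounded inputs in finite dimension.

## 5 Proofs

### 5.1 Proofs of Section 2

We repeatedly use the following consequence of Cauchy's estimates. Let $U$ be holomorphic, and let $U_J$ be its Taylor polynomial of total degree $J$ at the origin. For $\varrho\ge2$,

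$$|U(w)-U_J(w)|\le\varrho^{-J}\sup_{\zeta\in\mathbb C,\,|\zeta|\le\varrho}|U(\zeta w)|. \tag{10}$$

*Proof of Theorem 2.1.* (a) We may assume $\|F\|_{L_2}=1$. If $\gamma^2\le h$, take $g:=F$. The Fourier description of the norm gives $\|g\|^2_{H_\gamma}\le h^{-d}e^{\kappa/4}$.

Now let $\gamma^2>h$, so that $\kappa=1/h$. Fourier inversion gives $|F(z)|\le Ch^{-d/2}e^{\|\operatorname{Im}z\|/h}$. Hence
$$U(z):=F(z)\exp\Big(\gamma^{-2}\sum_iz_i^2\Big)$$
is bounded by $e^{C/h}$ on the polydisc of radius 2, and all its Taylor coefficients are bounded by $e^{C/h}$. By (10), there is a $J\le C/h$ with $|U-U_J|\le e^{-1/h}$ on $X$. The function $g(x):=U_J(x)e^{-\|x\|^2/\gamma^2}$ then has the required accuracy. By (4),
$$\|g\|_{H_\gamma}^2\le(J+1)^de^{C/h}(1+J\gamma^2)^J\le\Lambda^{C\kappa}.$$

(b) Multiplying by a smooth cutoff, we may assume that $f$ is supported in $2X$. Let $\phi$ be a real Schwartz function with integral one whose Fourier transform is supported in the unit ball and constant near the origin. All moments of $\phi$ of positive order vanish. By Taylor's formula, $F:=f*h^{-d}\phi(\cdot/h)$ satisfies $\|F-f\|_\infty\le Ch^s$. Since $\|F\|_{L_2}\le C$ and $e^{-1/h}\le Ch^s$, the claim follows from (a). □

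*Proof of Theorem 2.2.* Let $C_1\ge80$ be a large constant, and let $j\ge1$ be minimal with $\omega:=B^j\ge C_1L/\ell$. Then $\omega\le BC_1L/\ell$. Put $A:=j^{-2}\omega^{-s}$ and split (7) at its $j$-th term:
$$W(z)=W_<(z)+A\cos(\omega z)+W_>(z).$$
Since $B^s\ge9$, we have $|W_>|\le A/8$.

The interval $I$ contains at least $\omega\ell/8$ disjoint open intervals of length $2\pi/\omega$. In each of them, the sets $\{\cos\omega z\ge\frac12\}$ and $\{\cos\omega z\le-\frac12\}$ both have measure $2\pi/(3\omega)$. Call such an interval good if both sets contain a point with $|\widehat U-W|\le A/8$. If at least half of the intervals are not good, then $\int_I(\widehat U-W)^2\ge c\ell A^2$, which is the assertion.

Suppose instead that at least half are good. At the points just mentioned we have $\widehat U=U$. So $V:=U-W_<$ takes a value $\ge A/4$ and a value $\le-A/4$ in every good interval, and it has at least $\omega\ell/16$ zeros in $I$. On the given disc,
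$$|V|\le e^L+e^{2\omega\ell/B}\le2e^{\omega\ell/80}.$$
Each of these zeros is within $\ell$ of every point of $I$, and at least $3\ell/2$ from the boundary of the disc. Dividing out the zeros and applying the maximum principle gives
$$A/4\le\sup_I|V|\le2e^{\omega\ell/80}(2/3)^{\omega\ell/16}\le2e^{-\omega\ell/80}.$$
Hence $\omega\ell\le C\ln\omega\le C(\ln(\omega\ell)+L)$, with $C$ independent of $C_1$. Since $\omega\ell\ge C_1L$ and $L\ge1$, this is impossible for large $C_1$. □

*Proof of Lemma 2.3.* Let $\|f\|_{H_\gamma}\le1$. By (5), (6), and (10) with $\varrho=2$, the Taylor polynomial of degree $J$ at the center of a ball of radius $\kappa h$ approximates $f$ on that ball to within $e^{8\kappa}2^{-J}$. This is at most $\epsilon$ for some $J\le C(\kappa+\ln(1/\epsilon))$. Now partition $S$ among the balls and use piecewise polynomials of degree $J$. □

### 5.2 Proofs related to the upper bounds

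We begin with an oracle inequality that is valid in both $\mathbb R^d$ and $\ell_2$. Its proof adapts the leave-one-out argument for truncated least squares in [11].

**Lemma 5.1.** *Let $n\ge2$, and assume the last two conditions of (3). Suppose that $N\ge1/\lambda$, or that the $\sqrt{\lambda/n}$-dimension of $H_\gamma$ on $\operatorname{supp}\mathrm P_X$ is at most $N$. Then, for every $g\in H_\gamma$,*
$$\mathbb E\,\mathcal E(f_{D,\lambda,\gamma})\le\|g-f^*\|^2_{L_2(\mathrm P_X)}+\lambda\|g\|^2_{H_\gamma}+\frac{C(N+1)\ln n}{n}.$$

*Proof.* Draw $n+1$ observations. Let $\mathbf K$ be their kernel matrix and $\mathbf A:=\mathbf K(\mathbf K+n\lambda)^{-1}$. Let $f$ minimize
$$n\lambda\|f\|^2_{H_\gamma}+\sum_{i\le n+1}(y_i-f(x_i))^2,$$
and let $f^{(i)}$ be the SVM trained without the $i$-th observation. The leave-one-out identity for ridge regression reads
$$y_i-f(x_i)=(1-\mathbf A_{ii})\big(y_i-f^{(i)}(x_i)\big).$$

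Put $T:=1+4\sqrt{\ln n}$. Let $E_i$ be the squared error at $(x_i,y_i)$ of $f^{(i)}$ clipped to $[-T,T]$. If $|y_i|\le T$, then $E_i\le4T^2$ and $(1-\mathbf A_{ii})^2E_i\le(y_i-f(x_i))^2$. Otherwise $E_i\le4y_i^2$. In both cases,
$$E_i\le(y_i-f(x_i))^2+8T^2\mathbf A_{ii}+4y_i^2\mathbf 1_{\{|y_i|>T\}}.$$
The last term has expectation at most $C/n$. The first terms sum to at most $n\lambda\|g\|^2_{H_\gamma}+\sum_i(y_i-g(x_i))^2$. We average over $i$, take expectations, and subtract $\mathbb E(y-f^*(x))^2$. Clipping further to $[-1,1]$ does not increase the distance to $f^*$. So it remains to show $\operatorname{tr}\mathbf A\le2N+4$.

If $N\ge1/\lambda$, this follows from $\operatorname{tr}\mathbf K=n+1$. In the other case, consider the evaluation map $H_\gamma\to\mathbb R^{n+1}$. The image of the unit ball lies within distance $\sqrt{2\lambda}$ of a subspace of dimension at most $N$. Hence all but $N$ eigenvalues of $\mathbf K$ are at most $2\lambda$, and $\operatorname{tr}\mathbf A\le N+2(n+1)/n$. □

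*Proof of Theorem 3.1.* Take $g$ from Theorem 2.1(b). Since $\Lambda\le n^3$, we have $\lambda\|g\|^2_{H_\gamma}\le1/n$ if $c_1$ is large. We apply (9) with $\ell=\kappa h$. By Lemma 2.3 and (8), we can use Lemma 5.1 with
$$N\le C(\kappa h)^{-t}(\kappa\ln n)^d=Cnh^{2s}(\ln n)^d .$$
Since $\|g-f^*\|^2_{L_2(\mathrm P_X)}\le Ch^{2s}$ and $h^{2s}=r_n(\gamma)\ge1/n$, the assertion follows. □

*Proof of Theorem 3.6.* Put $h:=\gamma_n^*$ and $\lambda:=n^{-c_1/h}$, and take $g$ from Theorem 2.1(b). For large $c_1$ we again have $\lambda\|g\|^2_{H_\gamma}\le1/n$.

The manifold is covered by the images of $[-1,1]^t$ under finitely many parametrizations $\phi$, each holomorphic in a neighbourhood of the closed polydisc of radius 2. By (5), the functions $f\circ\phi$ with $\|f\|_{H_\gamma}\le1$ are uniformly bounded there. By (10), the $\sqrt{\lambda/n}$-dimension on the manifold is at most $C\ln^t(n/\lambda)\le C(h^{-1}\ln n)^t$. Now apply Lemma 5.1. □

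### 5.3 Proofs related to the lower bounds

For fixed inputs, let $S_\lambda$ be the linear map that sends a label vector to the solution of (1). For $g\in H_\gamma$, write $S_\lambda g$ for the solution with labels $g(x_i)$. If $\Sigma$ is the empirical covariance operator on $H_\gamma$, then $g-S_\lambda g=\lambda(\Sigma+\lambda)^{-1}g$. Consequently,

$$\|g-S_\lambda g\|_{H_\gamma}\le\|g\|_{H_\gamma},\qquad \max_i|(g-S_\lambda g)(x_i)|\le\sqrt{n\lambda}\,\|g\|_{H_\gamma}. \tag{11}$$

Next, compare the objective in (1) with its value at $f=0$. For the labels in Theorems 3.3 and 4.1, with probability at least $1-e^{-cn}$,

$$\lambda\|f_{D,\lambda,\gamma}\|^2_{H_\gamma}\le\frac1n\sum_iy_i^2\le4\qquad\text{for all }\lambda>0. \tag{12}$$

The following lemma says that an estimator which reproduces $N$ bumps must also reproduce the noise in these $N$ directions. This is the idea behind the classical lower bounds for equivariant estimators. The lemma needs no bound on the norm of the SVM, which is why it covers arbitrarily small $\lambda$.

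**Lemma 5.2.** *Fix $n\ge500$ inputs, and let $y_i=f^*(x_i)+\varepsilon_i$ with $|f^*|\le\frac12$ and independent standard normal $\varepsilon_i$. Let $N\le n$, $\tau\in(0,1]$, and $\lambda_0,p>0$. Let $g_1,\dots,g_N\in H_\gamma$, and let $A_1,\dots,A_N$ be disjoint sets with $\mathrm P_X(A_l)\ge p$. Assume:*

*(i) the matrix $G:=(g_l(x_i))_{i,l}$ has operator norm at most $1/\tau$;*

*(ii) $g_l\ge\frac12$ on $A_l$, and $|g_l|\le n^{-3}$ on $A_{l'}$ for $l'\ne l$;*

*(iii) $|g_l-S_\lambda g_l|\le n^{-3}$ on $A_1\cup\dots\cup A_N$, for all $l$ and all $\lambda\le\lambda_0$.*

*Then, with probability at least $1-Cn^32^{-N}$,*
$$\inf_{\lambda\le\lambda_0}\mathcal E(f_{D,\lambda,\gamma})\ge10^{-5}Np\,\tau^2 .$$

*Proof.* Put $c_0:=10^{-5}$. Draw test points $z_l\sim\mathrm P_X(\cdot\,|A_l)$ independently of the noise. Suppose that $\mathcal E(f_{D,\lambda,\gamma})<c_0Np\tau^2$ for some $\lambda\le\lambda_0$. By Markov's inequality, with probability at least $\frac12$ over the test points,

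$$\sum_l\big(\widehat f_{D,\lambda,\gamma}(z_l)-f^*(z_l)\big)^2<2c_0N\tau^2. \tag{13}$$

By Fubini's theorem, it therefore suffices to bound, for fixed $z_l\in A_l$, the probability that (13) holds for some $\lambda\le\lambda_0$.

By (i), we can realize the noise vector as $\tau G\zeta+\varepsilon'$, where $\zeta\sim\mathcal N(0,I_N)$ and $\varepsilon'\sim\mathcal N(0,I_n-\tau^2GG^{\top})$ are independent. We condition on $\varepsilon'$. With $y_i':=f^*(x_i)+\varepsilon_i'$, linearity gives
$$f_{D,\lambda,\gamma}=S_\lambda y'+\tau\sum_l\zeta_lS_\lambda g_l .$$
Except with probability $C2^{-n}$, we have $\max_l|\zeta_l|\le n$. Assume this from now on, and define
$$\phi_l(\lambda):=\frac{f^*(z_l)-S_\lambda y'(z_l)}{\tau g_l(z_l)} .$$

If (13) holds, at least $N/2$ of its terms are at most $4c_0\tau^2$. No clipping occurs at the corresponding points. For these indices, (ii) and (iii) give

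$$|\zeta_l-\phi_l(\lambda)|\le4\sqrt{c_0}+4/n\le1/48. \tag{14}$$

Each $\phi_l$ is a quotient of polynomials of degree at most $n$. It is continuous on $(0,\infty)$ and does not depend on $\zeta$. Unless it is constant, it takes each value in $\frac1{48}\mathbb Z\cap[-n-2,n+2]$ at most $n$ times. Hence $(0,\lambda_0]$ splits into at most $Cn^3$ intervals, on each of which every $\phi_l$ either stays in an interval of length $1/48$ or has modulus at least $n+2$.

On one such parameter interval, (14) forces at least $N/2$ of the $\zeta_l$ into prescribed intervals of length $1/16$. This has probability at most $2^N16^{-N/2}=2^{-N}$. A union bound completes the proof. □

To verify (iii) we use a result of Madych and Nelson [10, Lemma 1].

**Lemma 5.3.** *There is a constant $c_d$ with the following property. Let $J\ge1$, and divide $[-1,1]^d$ into $\nu^d$ congruent cubes, where $\nu\ge c_dJ$. If $E\subset[-1,1]^d$ meets each of these cubes, then every polynomial $P$ of degree at most $J$ satisfies*
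$$\sup_{[-1,1]^d}|P|\le e^{c_dJ}\sup_E|P| .$$

*Proof of Theorem 3.3.* Since $h\le n^{-1/(2s+d)}$, we can choose $\theta$, independently of $\gamma$, so small that for large $n$

$$Q^{10d}\le\min\{h^{-1},h^{-2s}\}\qquad\text{and}\qquad Q^{13d+14s}\le n^\xi. \tag{15}$$

Constants may now depend on $\theta$ and $K$. All estimates hold for large $n$, uniformly in $\gamma$. Recall that $\delta\le\gamma_n^*\le h$ in every chart. Put
$$\lambda_0:=\exp(-\kappa Q^5),\qquad m_0:=\lceil1/(\kappa h)\rceil .$$
By (6), we have $1/(\kappa h)\le m_0\le2/(\kappa h)$.

*Step 1: the range $\lambda\ge\lambda_0$.* On the event (12), the function $f:=f_{D,\lambda,\gamma}$ has norm at most $2\exp(\kappa Q^5/2)$.

Take the chart from (T1), and fix all of its arguments except $u_1$. This gives a polynomial curve, which we parametrize by its first coordinate $z=x_1^0+Q^{-2}u_1$. Along this curve, $f^*$ equals $W(z)$, and $f$ is an entire function $U(z)$. Split the range of $z$ into $m_0$ intervals of length $\ell:=2Q^{-2}/m_0$.

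On the disc of radius $2\ell$ around the midpoint of such an interval, the imaginary part of the curve has norm at most $C\ell\le\kappa h$. By (5) and (6), we have $|U|\le e^L$ there, with $L:=\kappa Q^5$. Moreover, $L\ge\ln(e/\ell)$ and $\ell/L\ge hQ^{-7}$. We apply Theorem 2.2 on each interval and integrate over the remaining arguments. With (T1) and (15), this gives
$$\mathcal E(f)\ge cQ^{-2d}(hQ^{-7})^{2s}(\ln n)^{-4}\ge n^{-\xi}h^{2s}.$$

The remaining steps treat $\lambda\le\lambda_0$ and use the chart from (T2).

*Step 2: a sampling inequality.* Let $J:=\lceil\kappa Q^4\rceil$. Split $[-1,1]^t$ into $m_0^t$ congruent cubes, and call their products with $[-1,1]^{d-t}$ columns. Split each column into $(JQ)^d$ boxes by cutting every side into $JQ$ equal parts.

By (8) and (15), the total number of boxes is at most $CQ^{5d}nh^{2s}\le n$. In particular, all sides are at least $1/n$. By (T2) and (15), the image of each box has probability at least
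$$cQ^{-7d}h^{-2s}/n\ge Q/n .$$
So, except with probability $ne^{-Q}$, each of these images contains an input. We fix such inputs and claim that every $f\in H_\gamma$ satisfies

$$\sup_{\chi([-1,1]^d)}|f|\le e^{c_dJ}\max_i|f(x_i)|+e^{-J}\|f\|_{H_\gamma}. \tag{16}$$

To prove this, let $T$ be the coordinatewise affine map from $[-1,1]^d$ onto a column. Put $U:=f\circ\chi\circ T$ and $\varrho:=e^{c_d+2}$. For $w\in[-1,1]^d$ and $|\zeta|\le\varrho$,
$$\|\operatorname{Im}\chi(T(\zeta w))\|\le C(Q^{-2}/m_0+\delta)\le C\kappa h .$$
By (5), (6), and (10), we have $|U-U_J|\le e^{C\kappa}\varrho^{-J}\|f\|_{H_\gamma}$ on $[-1,1]^d$. Lemma 5.3, applied to $U_J$, now gives
$$\sup_{[-1,1]^d}|U|\le e^{c_dJ}\max_i|f(x_i)|+2e^{C\kappa-2J}\|f\|_{H_\gamma}.$$
This proves (16).

*Step 3: construction of the bumps.* Let $m:=\lfloor1/(hQ^4)\rfloor$, and let $q$ be the largest odd integer not exceeding $\max\{1,\kappa Q^{-9}\}$. By (6), (8), and (15),

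$$q\le\kappa,\qquad qQ^9\le1/h,\qquad m\ge qQ^4,\qquad cQ^{-9d}nh^{2s}\le m^tq^{d-t}\le n. \tag{17}$$

Write $\operatorname{sinc}z:=\sin(z)/z$ and $p_q(z):=\sin(q\arcsin z)/(qz)$. Up to sign, $qz\,p_q(z)$ is the $q$-th Chebyshev polynomial, so $p_q$ is a polynomial of degree $q-1$. It satisfies

- $|p_q(z)|\le\min\{1,1/(q|z|)\}$ for $|z|\le1$,
- $p_q(z)\ge1-q^2z^2$ for $|z|\le1/q$,
- $|p_q(z)|\le(2+2|z|)^q$ for all real $z$.

Let $(u^l,v^l)$, $l=1,\dots,N_0$, be the points of $\frac4m\mathbb Z^t\times\frac{8K}q\mathbb Z^{d-t}$ that lie in $[-\frac12,\frac12]^d$. Then $c\,m^tq^{d-t}\le N_0\le m^tq^{d-t}$. With $x^l:=\chi(u^l,v^l)$, and with subscripts $j$ denoting coordinates, define

$$F_l(x):=\prod_{j\le t}\operatorname{sinc}^Q\!\big(m(u_j(x)-u^l_j)\big)\ \prod_{j\le d-t}p_q^Q\Big(\frac{v_j(x)-v_j^l}{2K}\Big)\ \prod_{j\le d}\operatorname{sinc}^m\!\big(4Q(x-x^l)_j\big).$$

The first two products localize along and across the layer. The third suppresses the growth of the second outside the chart.

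The second product is a polynomial in $x$. Since $\delta\ge e^{-Q}$, its modulus is at most $e^{CqQ^2}(1+\|x\|)^{dKqQ}$. The other two products are bounded by one, and the third is at most $(1+\|x\|)^{-m}$ for $\|x\|\ge3$. With (17), we obtain $\|F_l\|_{L_2}\le e^{qQ^3}$.

Multiplication by a polynomial does not enlarge the support of a Fourier transform. Hence $\mathcal FF_l$ is supported in the centered ball of radius $CmQ^3\le1/h$. By Theorem 2.1(a) and (17), there are $g_l\in H_\gamma$ with

$$\|g_l\|_{H_\gamma}\le e^{2\kappa Q^3},\qquad\sup_X|g_l-F_l|\le2^{-Q}. \tag{18}$$

Consider the pairwise disjoint sets
$$R_l:=\big\{x:\ \|u(x)-u^l\|_\infty<2/m,\ \ \|v(x)-v^l\|_\infty<4K/q\big\}.$$
We claim that

$$|F_l|\le1\ \text{ on }\operatorname{supp}\mathrm P_X,\qquad|F_l|\le2^{-Q}\ \text{ on }\operatorname{supp}\mathrm P_X\setminus R_l. \tag{19}$$

Let $x$ be in the support. If $\|x-x^0\|_\infty\le1/Q$, then by (T2) all arguments of $p_q$ lie in $[-1,1]$. Thus every factor of $F_l$ has modulus at most one, and for $x\notin R_l$ one factor has modulus at most $2^{-Q}$. If $\|x-x^0\|_\infty>1/Q$, then $\|x-x^l\|_\infty\ge1/(2Q)$, because $\|x^l-x^0\|_\infty\le CQ^{-2}$. In that case $|F_l(x)|\le e^{CqQ^2}2^{-m}\le2^{-Q}$. This proves (19).

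Finally, let
$$A_l:=\big\{x\in\operatorname{supp}\mathrm P_X:\ \|u(x)-u^l\|_\infty\le\tfrac1{mQ},\ \ \|v(x)-v^l\|_\infty\le\tfrac1{qQ}\big\}\subset R_l .$$
By (T2), we have $\mathrm P_X(A_l)\ge p:=Q^{-3d}m^{-t}q^{-(d-t)}$. On $A_l$ we have $\|x-x^l\|_\infty\le CQ^{-3}/m+h\le1/(4Qm)$, and therefore

$$F_l\ge(1-Q^{-2})^{dQ}(1-m^{-2})^{dm}\ge3/4\qquad\text{on }A_l. \tag{20}$$

*Step 4: application of Lemma 5.2.* At least half of the sets $R_l$ contain at most $2n/N_0$ inputs. We keep only these indices and denote their number by $N$.

By (18) and (19), the matrix $G$ is the sum of two matrices. The first has columns with disjoint supports and norms at most $\sqrt{2n/N_0}$. The second has entries of modulus at most $2^{1-Q}$. Hence (i) holds with $\tau^2:=N_0/(4n)$.

Condition (ii) follows from (18), (19), and (20). For $\lambda\le\lambda_0$, the estimates (11), (16), and (18) give
$$\sup_{\chi([-1,1]^d)}|g_l-S_\lambda g_l|\le e^{2\kappa Q^3}\big(\sqrt n\,e^{c_dJ-\kappa Q^5/2}+e^{-J}\big)\le n^{-3},$$
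which is (iii). By Lemma 5.2, (17), and (15),
$$\inf_{\lambda\le\lambda_0}\mathcal E(f_{D,\lambda,\gamma})\ge cQ^{-3d}\,\frac{m^tq^{d-t}}n\ge cQ^{-12d}h^{2s}\ge n^{-\xi}h^{2s}.$$
Since $N\ge Q$, the exceptional events have total probability at most $e^{-cn}+ne^{-Q}+Cn^32^{-Q}$. □

*Proof of Theorem 3.4.* Compact manifolds of dimension $t$ satisfy (9), and so do their $\gamma_n^*$-neighbourhoods. It remains to prove thickness. Fix $x^*\in M$, and rotate the coordinates so that, in a neighbourhood of $x^*$, the manifold is the graph $\{x^*+(z,\Phi(z))\}$ with $\Phi(0)=0$ and $\Phi'(0)=0$.

(a) Put $\delta_n:=n^{-b}$ and let $\theta<b$. Let $\Psi$ be a Taylor polynomial of $\Phi$ at the origin. If its degree is large enough in terms of $b/\theta$, then $\|\Phi(z)-\Psi(z)\|\le\delta_n/4$ for $\|z\|_\infty\le2/Q$ and large $n$. For both (T1) and (T2), we use the chart with $x^0:=x^*$, this $\Psi$, and $\delta:=\delta_n/(4\sqrt d)$.

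A point $x$ of the support with $\|x-x^0\|_\infty\le1/Q$ has the form $x^0+(z+w',\Phi(z)+w'')$, where $\|z\|_\infty\le2/Q$ and $\|(w',w'')\|\le\delta_n$. Thus
$$\delta\|v(x)\|=\|\Phi(z)-\Psi(z+w')+w''\|\le3\delta_n,$$
so that $\|v(x)\|\le12\sqrt d$.

Every point of $\chi([-1,1]^d)$ is within $\delta_n/2$ of $M$. At such a point, the density of $Z+\delta_nV$ is at least $c\delta_n^{t-d}$. The Jacobian determinant of $\chi$ is $Q^{-2t}\delta^{d-t}$. Hence $\mathrm P_X\ge cQ^{-2t}\mu\circ\chi^{-1}$. Since $t<d$, this gives (T1) and the second part of (T2).

(b) Let $\psi:\mathbb R^t\to[0,1]$ be smooth, equal to one on the unit ball, and zero outside the ball of radius 2. Let $\Psi_0$ be the Taylor polynomial of $\Phi$ of degree $r$. Replacing $\Phi$ by $\Phi+\psi(\cdot/a)(\Psi_0-\Phi)$ changes it by $O(a)$ in $C^r$. We may therefore assume that $\Phi=\Psi_0$ on a small ball.

For large $j_0$, this ball contains pairwise disjoint balls $O$ and $O_j$, $j\ge j_0$, where $O_j$ has radius $2j^{-2}$. Denote the center of $O_j$ by $z^j$. We add to $\Phi$ the function
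$$\sum_{j\ge j_0}e^{-j^2}\,\psi\big(j^2(z-z^j)\big)\,\big(\sin(2^jz_1),\ \sin(2^{2j}z_1),\ \dots,\ \sin(2^{(d-t)j}z_1)\big).$$
This series converges with all its derivatives, and its $C^r$-norm tends to zero as $j_0\to\infty$. The modified graph defines $\iota$. On the graph, the uniform distribution dominates a constant multiple of Lebesgue measure in $z$.

Over $O$, the manifold is the graph of $\Psi_0$. This gives (T1) with $\delta=0$.

For (T2), take $j:=\lceil3\log_2n\rceil$ and the chart with
$$x^0:=x^*+(z^j,\Psi_0(z^j)),\qquad\Psi:=\Psi_0(z^j+\cdot)-\Psi_0(z^j),\qquad\delta:=e^{-j^2}.$$
For large $n$, we have $e^{-Q}\le\delta\le\gamma_n^*$ and $1/Q=o(j^{-2})$. So every point of the manifold with $\|x-x^0\|_\infty\le1/Q$ has $v_i(x)=\sin(\omega^iz_1)$, where $\omega:=2^j\ge n^3$. This proves the first part of (T2).

For the second part, let $R$ be a box whose $v$-sides have lengths $a_1,\dots,a_{d-t}\ge1/n$. For $\theta<1/4$, its $u_1$-side corresponds to a $z_1$-interval of length at least $n^{-2}$. Full periods of $\sin(\omega z_1)$ fill at least half of this interval. Each period contains an interval of length $a_1/\omega$ on which $\sin(\omega z_1)$ lies in the first $v$-side of $R$. At least half of that interval is in turn filled by full periods of $\sin(\omega^2z_1)$, and so on.

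By induction, all $d-t$ constraints hold on a fraction at least $\prod_i(a_i/4\pi)$ of the $z_1$-interval. Hence
$$\mathrm P_X(\chi(R))\ge cQ^{-2t}\mu(R)\ge Q^{-2d}\mu(R).\qquad\square$$

### 5.4 Proofs related to inputs from a Hilbert space

On $\ell_2$, the basis (4) remains valid with finitely supported multi-indices. The restriction of $f\in H_\gamma$ to a line belongs to the one-dimensional Gaussian RKHS and has no larger norm, so (5) holds along lines.

*Proof of Theorem 4.1.* Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(0,3)$, and equal to one on $[1,2]$. Put $N_j:=\lfloor2^j/(12j^2)\rfloor$. Since $\sum_j1/(4j^2)<1/2$, we can choose pairwise disjoint intervals
$$I_{jl}:=z_{jl}+2^{-j}(0,3)\subset(0,\tfrac12),\qquad j\ge1,\quad 1\le l\le N_j .$$
With orthonormal vectors $e_0$ and $e_{jl}$, define
$$\sigma(z):=ze_0+\sum_jj^{-j}\sum_{l\le N_j}\psi\big(2^j(z-z_{jl})\big)\,e_{jl}.$$
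The $j$-th summand has $C^r$-norm at most $C_rj^{-j}2^{jr}$. So $\sigma$ is a smooth embedding, and its values lie in the unit ball.

*Proof of (b).* Choose $j$ with $\ln^2n\le n2^{-j}<2\ln^2n$. Note that $j^j$ grows faster than every power of $n$. For $l\le N_j$ put
$$A_l:=\sigma\big(z_{jl}+2^{-j}[1,2]\big),\qquad g_l(x):=j^j\langle x,e_{jl}\rangle\,k_\gamma(x,z_{jl}e_0).$$
Each $A_l$ is a straight segment of probability $p:=2^{-j}$. By (4) and translation invariance, $\|g_l\|_{H_\gamma}\le\gamma j^j$. On the curve, $g_l$ takes values in $[0,1]$ and vanishes outside $\sigma(I_{jl})$. For large $n$, it is at least $\frac12$ on $A_l$. This gives condition (ii) of Lemma 5.2.

Let $J:=\lceil2\log_2j\rceil$, and cut each $A_l$ into $2J$ equal pieces. By Chernoff's inequality and a union bound, except with probability $n^{-3}$, every piece contains an input and every $\sigma(I_{jl})$ contains at most $12\ln^2n$ inputs. Then (i) holds with $\tau^2:=1/(12\ln^2n)$.

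On each segment, we can select $J$ inputs with mutual distances at least $2^{-j}/(2J)$. By (5) and Cauchy's estimate, the $J$-th derivative of any $f\in H_\gamma$ along the segment is at most $J!\,e^{2/\gamma^2}\|f\|_{H_\gamma}$ in modulus. Lagrange interpolation at the selected points gives
$$\sup_{A_l}|f|\le(2J)^J\max_i|f(x_i)|+Cj^{-2j}\|f\|_{H_\gamma}.$$
Since $(2J)^J\le n$, this and (11) yield (iii) with $\lambda_0:=j^{-4j}$. Lemma 5.2 now bounds the error from below by $c(\ln n)^{-4}$ for all $\lambda\le\lambda_0$.

For $\lambda\ge\lambda_0$, the bound (12) gives $\|f_{D,\lambda,\gamma}\|_{H_\gamma}\le2j^{2j}$. The curve is straight over $I:=[-\frac12,0]$. Theorem 2.2 with $L:=3j\ln j$ bounds the error from below by $c(\ln n)^{-2s}(\ln\ln n)^{-2s-4}$. The exceptional events have total probability at most $n^{-2}$, which proves (b).

*An approximant for (a) and (c).* Let $1/n\le h\le\min\{\gamma,1\}$, with $h$ small. By Theorem 2.1(b) with $d=1$, there are one-dimensional functions $\phi_1$ and $\phi_2$, of norm at most $\Lambda^{C\kappa}$, that approximate $W$ and the constant 1 on $[-1,1]$ to within $Ch^s$. After rescaling, we may assume $\phi_2(0)=1$. Put $\phi_0(z):=e^{-z^2/\gamma^2}$.

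Write $x_0$ and $x_{jl}$ for the coordinates of $x$, and $x^\perp:=x-x_0e_0$. Define
$$g(x):=\phi_1(x_0)\Big[e^{-\|x^\perp\|^2/\gamma^2}+\sum_{2^j\le n^{1/10}}\ \sum_{l\le N_j}(\phi_2-\phi_0)(x_{jl})\,e^{-\|x^\perp-x_{jl}e_{jl}\|^2/\gamma^2}\Big].$$
The double sum has at most $n^{1/10}$ terms, so (4) gives $\|g\|_{H_\gamma}\le n^{1/10}\Lambda^{C\kappa}$.

At each point of the curve, at most one coordinate $x_{jl}$ is nonzero. If its index occurs in the sum, the bracket equals $\phi_2(x_{jl})$. Otherwise the bracket equals $e^{-\|x^\perp\|^2/\gamma^2}$, and $\|x^\perp\|$ decays faster than every power of $n$. Hence $|g(\sigma(z))-W(z)|\le Ch^s$ for all $z$.

*Proof of (c).* Take $h:=C_2\ln\ln n/\ln n$, with $C_2$ so large that $\Lambda^{C\kappa}\le n^{1/10}$. Then $\lambda_n\|g\|^2_{H_\gamma}\le n^{-1/10}$, and Lemma 5.1 with $N:=\lceil\sqrt n\rceil$ gives the assertion.

*Proof of (a).* Take $h:=\gamma:=\gamma_n$, so that $\kappa=1$. Then $\|g\|_{H_\gamma}\le n^C$, and $\lambda_n\|g\|^2_{H_\gamma}\le1/n$ for large $c_1$.

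The smooth function $\|\sigma(z)-\sigma(z')\|^2$ vanishes to second order on the diagonal. By the reproducing property and the chain rule, every $f$ in the unit ball of $H_\gamma$ therefore satisfies
$$|(f\circ\sigma)^{(r)}(z)|^2\le\partial_z^r\partial_{z'}^r\,k_\gamma(\sigma(z),\sigma(z'))\big|_{z'=z}\le C_r\gamma^{-2r}.$$
Piecewise polynomials of degree $r-1$ on $\lceil n^{\xi/2}/\gamma\rceil$ equal intervals thus approximate $f\circ\sigma$ to within $C_rn^{-r\xi/2}$. If $r$ is fixed sufficiently large, this is below $\sqrt{\lambda_n/n}$ for large $n$. Lemma 5.1 with $N\le Cn^{\xi/2}/\gamma_n$ completes the proof. □
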